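\documentclass[12pt]{elsarticle}
\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.54cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\dfncy}{{\sf{dfncy}}}
\newcommand{\cost}{{\sf{cost}}}

\journal{ArXiv}

\begin{document}

\begin{frontmatter}

\title{Let's Count Tiles!\\ A Short Proof That Pure Mahjong Hands Have Deficiency at Most Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the basic version of Mahjong, every tile has four copies and a hand of 14 tiles wins if it splits into four melds and a pair. The deficiency of a hand is the least number of tile changes that make it win. Li and Yan proved, by a long case analysis, that 14 tiles of one colour always have deficiency at most 3. In this paper, we give a short proof: sort the tiles by multiplicity and compare the hand with one of three explicit winning hands. The same method shows that any 13 tiles of one colour already share 11 tiles with a winning hand, and it recovers the bound 6 of Li and Yan for hands of 14 tiles in three colours.
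\end{abstract}

\end{frontmatter}

\section{Introduction}

Computer programs now play Go \cite{Silver16}, poker \cite{Bowling15} and Mahjong \cite{Suphx} at a very high level. A basic quantity for a Mahjong program is the \emph{deficiency} of a hand, which counts the tile changes that separate the hand from a win. Li and Yan \cite{LY19} studied this quantity and proved that it is at most 3 when all 14 tiles have the same colour. In this paper, we give a short proof of their theorem.

We work with their version of the game, Mahjong-0. It has three \emph{colours} (Bamboo, Character and Dot), tiles numbered $1,\dots,9$ in each colour, and four copies of each of these 27 tiles.

\begin{definition}
Two copies of a tile form a \emph{pair}, and three copies form a \emph{pong}. Three tiles of one colour with consecutive numbers form a \emph{chow}. Pongs and chows are called \emph{melds}. The chows $(123)$, $(456)$ and $(789)$ of a colour are its \emph{blocks}.
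\end{definition}

The proof in \cite{LY19} looks for melds inside the hand and then completes what is left. It must check again and again that the completion does not call for a fifth copy of a tile. We write down the whole winning hand first, in one of three shapes that visibly respect the limit of four copies. It then only remains to count common tiles.

Section~2 fixes the notation and expresses deficiency as such a count. Section~3 proves the theorem. Section~4, which the main proof does not need, treats hands of several colours. Section~5 discusses earlier work and open directions.

\section{Pure and hybrid 14-tiles}

We treat hands as multisets and write $T(t)$ for the number of copies of the tile $t$ in $T$. Thus $|T\cap W|=\sum_t\min\{T(t),W(t)\}$ is the number of tiles that $T$ and $W$ \emph{share}. The following notions come from \cite{LY19}.

\begin{definition}
A \emph{$k$-tile} is a multiset $T$ of $k$ tiles with $T(t)\leq 4$ for all $t$. We call it \emph{pure} if it uses a single colour, and \emph{hybrid} if it uses more. A 14-tile is \emph{complete} if it has a \emph{decomposition}, i.e., a partition into four melds and a pair.
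\end{definition}

When writing a pure $k$-tile, we list the numbers and omit the colour.

\begin{definition}
A \emph{tile change} replaces one tile of a 14-tile so that the result is again a 14-tile.\footnote{The order of the tiles plays no role. This is how tile changes are used in \cite{LY19}; see also \cite[Definition~5]{YLL21}.} The \emph{deficiency} $\dfncy(T)$ of a 14-tile $T$ is the least number of tile changes that turn $T$ into a complete 14-tile.
\end{definition}

We need one standard observation.

\begin{lemma}\label{lem:share}
For every 14-tile $T$, we have $\dfncy(T)=14-\max_W|T\cap W|$, where $W$ ranges over the complete 14-tiles.
\end{lemma}
\begin{proof}
Fix $W$. A tile change raises $|T\cap W|$ by at most 1. If $T\neq W$, there are tiles $s,t$ with $T(s)>W(s)$ and $T(t)<W(t)\leq 4$. Replacing a copy of $s$ by $t$ is then a tile change, and it raises $|T\cap W|$ by exactly 1. So the least number of changes from $T$ to $W$ is $14-|T\cap W|$.
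\end{proof}

\section{Deficiency of pure 14-tiles}

Our goal is the following result, which is Theorem~1 of \cite{LY19}.

\begin{theorem}\label{thm:pure}
Every pure 14-tile $V$ satisfies $\dfncy(V)\leq 3$.
\end{theorem}

Before the proof, we check on the example of Li and Yan that the bound is attained. Let
\begin{align}\label{eq:worst}
V=(11225566888899).
\end{align}
Every chow uses a 3, a 4 or a 7, so the only meld inside $V$ is $(888)$, and a decomposition can use this meld at most once. Hence $V$ shares at most $3+2+2+2+2=11$ tiles with any complete 14-tile, and $\dfncy(V)\geq 3$.

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
By Lemma~\ref{lem:share}, it suffices to find a complete 14-tile $W$ that shares at least 11 tiles with $V$. List the nine tiles of the colour as $x_1,\dots,x_9$ so that their multiplicities $m_i=V(x_i)$ satisfy $m_1\geq m_2\geq\dots\geq m_9$.

\medskip\noindent
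\emph{Case 1: $m_1\leq 2$.} Name the blocks $A,B,C$ so that $V$ has the fewest tiles in $C$. Then $V$ has at most 4 tiles in $C$, and so between 10 and 12 tiles in $A$ and $B$ together. Pick a tile $t$ of $V$ in $C$ and take
\[
W=(A)(A)(B)(B)(tt).
\]
It contains $t$ and all the tiles of $V$ in $A$ and $B$, which makes at least 11.

\medskip\noindent
\emph{Case 2: $m_3\leq 2$ and $m_5\leq 1$.} Take
\[
W=(123)(456)(789)(x_1x_1x_1)(x_2x_2).
\]
The multiplicities of $x_1,\dots,x_9$ are $(4,3,1,1,1,\dots,1)$ in $W$ and at most $(4,4,2,2,1,\dots,1)$ in $V$. So $W$ misses at most three tiles of $V$.

\medskip\noindent
\emph{Case 3: otherwise.} Now $m_1\geq 3$, and $m_5\geq 2$ or $m_3\geq 3$. Take
\[
W=(x_1x_1x_1)(x_2x_2x_2)(x_3x_3x_3)(x_4x_4x_4)(x_5x_5).
\]
If $m_5\geq 2$, then $W$ shares at least $3+2+2+2+2=11$ tiles with $V$. If $m_3\geq 3$, then $V$ contains the first three pongs. It also has at least $14-12=2$ tiles other than $x_1,x_2,x_3$, so it contains $(x_4x_4)$ or $(x_4x_5)$. This gives $9+2=11$ shared tiles.

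\medskip\noindent
In each case $W$ has at most four copies of every tile, so it is a complete 14-tile.
\end{proof}

\begin{example}
Here is one hand for each case, the last being that of Eq.~\eqref{eq:worst}.
\begin{center}
\begin{tabular}{cllcc}
Case & $V$ & $W$ & discard & draw\\ \hline
1 & $(11223355668899)$ & $(123)(123)(456)(456)(88)$ & $9,9$ & $4,4$\\
2 & $(11113355557789)$ & $(123)(456)(789)(111)(55)$ & $3,5,7$ & $2,4,6$\\
3 & $(11225566888899)$ & $(888)(111)(222)(555)(66)$ & $8,9,9$ & $1,2,5$
\end{tabular}
\end{center}
\end{example}

Are all 14 tiles needed in order to find 11 useful ones? A second look at the three cases shows that 13 are enough.

\begin{proposition}\label{prop:13}
Every pure 13-tile $V$ shares at least 11 tiles with a complete pure 14-tile.
\end{proposition}
\begin{proof}
We keep the notation and the cases of the previous proof.

In Case~1, $V$ has between 1 and 4 tiles in $C$. If it has at most 3, the count is unchanged. If it has 4, choose $t$ to be a repeated one; then $W$ shares $9+2$ tiles with $V$.

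In Case~2, $W$ misses at most two tiles of $V$ unless the nonzero multiplicities are $(4,4,2,2,1)$. Such a hand shares $3+3+2+2+1$ tiles with the $W$ of Case~3.

In Case~3, the count is unchanged unless the nonzero multiplicities are $(4,4,4,1)$. Then some block $A$ contains two of $x_1,\dots,x_4$, and the complete 14-tile
\[
(x_1x_1x_1)(x_2x_2x_2)(x_3x_3x_3)(A)(x_5x_5)
\]
shares at least $9+2$ tiles with $V$.
\end{proof}

Twelve tiles are not enough: $(112255668899)$ contains no meld, so it shares at most 10 tiles with any complete 14-tile.

\section{Deficiency of hybrid 14-tiles}

Counting shared tiles also gives two results of \cite{LY19} about arbitrary 14-tiles.

\subsection{The general upper bound}

The first is Proposition~4 of \cite{LY19}. Here two winning shapes suffice.

\begin{proposition}\label{prop:6}
Every 14-tile $H$ of Mahjong-0 satisfies $\dfncy(H)\leq 6$.
\end{proposition}
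\begin{proof}
We need a complete 14-tile that shares at least 8 tiles with $H$. List all 27 tiles as $x_1,\dots,x_{27}$, with multiplicities $m_1\geq\dots\geq m_{27}$ in $H$. As before, $H$ contains $(x_4x_4)$ or $(x_4x_5)$. So the $W$ of Case~3 works if $\sum_{i=1}^3\min\{m_i,3\}\geq 6$.

Otherwise $m_3=1$, and either $m_2=1$ or $m_1=m_2=2$. Set aside $r=\min\{m_1,2\}$ copies of $x_1$. The remaining $14-r$ tiles include a set $S$ of $13-r$ different tiles. Order the nine blocks by decreasing number of tiles of $S$. If the fourth block has two or more, the first four have at least 8 in total. If not, the last five have at most 5 in total, and the first four have at least $8-r$. In both cases the first four blocks and the pair $(x_1x_1)$ form a complete 14-tile that shares at least $(8-r)+r$ tiles with $H$.
\end{proof}

\subsection{Deficiency as a minimum cost}

The second is Theorem~2 of \cite{LY19}, which is a reformulation of Lemma~\ref{lem:share}. The argument below is essentially that of Li and Yan, with their reduction to saturated p-decompositions removed.

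\begin{definition}
A \emph{p-decomposition} $\pi$ of a 14-tile $T$ consists of multisets $\pi(1),\dots,\pi(5)$ whose sum is contained in $T$, where each of the first four is contained in a meld and the last is contained in a pair. It is \emph{completable} if adding tiles to its five parts can produce a decomposition of a complete 14-tile. Its \emph{cost} $\cost_T(\pi)$ is then the number $14-\sum_i|\pi(i)|$ of added tiles, and is $\infty$ otherwise.
\end{definition}

\begin{theorem}\label{thm:cost}
Every 14-tile $T$ satisfies $\dfncy(T)=\min_\pi\cost_T(\pi)$, where $\pi$ ranges over the p-decompositions of $T$.
\end{theorem}
\begin{proof}
If $\pi$ can be completed to $W$, the sum of its parts lies in $T\cap W$. Hence $\cost_T(\pi)\geq 14-|T\cap W|\geq\dfncy(T)$ by Lemma~\ref{lem:share}. Conversely, let $W$ attain the maximum in that lemma. Deleting the tiles of the multiset $W\setminus T$ from a decomposition of $W$ leaves a completable p-decomposition of $T$ of cost $14-|T\cap W|=\dfncy(T)$.
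\end{proof}

\section{Conclusions and Future Work}

We have shown that every pure 14-tile is within three tile changes of a winning hand of one of three shapes, and that its sorted multiplicities tell which shape to use. The shapes are traditional scoring patterns, known to players as two double chows, the pure straight and all pongs.

The closest earlier work is that of Li and Yan \cite{LY19}, to whom Theorems~\ref{thm:pure} and~\ref{thm:cost}, Proposition~\ref{prop:6} and the hand in Eq.~\eqref{eq:worst} are due. Their proof of Theorem~\ref{thm:pure} splits according to the number of different tiles in the hand. It already uses the three blocks when this number is eight or nine, and turns pairs into pongs when it is six or seven. Every branch relies on their Proposition~1, that a pure 14-tile with two disjoint melds has deficiency at most 2, and the nested case analysis for that proposition fills an appendix. The proof given here needs no such intermediate result. Li and Yan also confirmed the bound by a computer search through all 118800 pure 14-tiles. We know of no other earlier proof.

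Lemma~\ref{lem:share} is folklore in the computation of the closely related \emph{shanten} number of Japanese Mahjong, and it is implicit in \cite[Section~4]{LY19}. Yan, Li and Li \cite{YLL21} gave a fast algorithm for deficiency, in which the word `block' has a different meaning. Saha and Mukherjee \cite{SM26} bounded the analogous distance in Rummy. For another problem on pure hands, the uniqueness of the Nine Gates, Cheng, Li and Li \cite{CLL17} gave a computer verification, and Xue and Zhong \cite{XZ26} recently gave a proof without exhaustive enumeration.

Two directions seem worth pursuing. First, one may vary the number of melds and the number of tiles in a colour, as in \cite{XZ26}, and ask whether a short list of shapes still gives the largest deficiency. Second, our bounds allow a player to draw any tile of which she holds fewer than four copies. It would be useful to have similar bounds when some tiles are known to be unavailable, as in \cite{YLL21}.

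\begin{thebibliography}{9}

\bibitem{Bowling15}
M.~Bowling, N.~Burch, M.~Johanson, and O.~Tammelin.
\newblock Heads-up limit hold'em poker is solved.
\newblock \emph{Science}, 347:145--149, 2015.

\bibitem{CLL17}
Y.~Cheng, C.-K.~Li, and S.~H.~Li.
\newblock Mathematical aspects of the combinatorial game ``Mahjong''.
\newblock arXiv:1707.07345, 2017.

\bibitem{Suphx}
J.~Li et al.
\newblock Suphx: Mastering Mahjong with deep reinforcement learning.
\newblock arXiv:2003.13590, 2020.

\bibitem{LY19}
S.~Li and X.~Yan.
\newblock Let's play Mahjong!
\newblock arXiv:1903.03294, 2019.

\bibitem{SM26}
P.~Saha and D.~Mukherjee.
\newblock MinDist is less than 7.
\newblock arXiv:2601.07746, 2026.

\bibitem{Silver16}
D.~Silver et al.
\newblock Mastering the game of Go with deep neural networks and tree search.
\newblock \emph{Nature}, 529:484--489, 2016.

\bibitem{XZ26}
S.~Xue and X.~Zhong.
\newblock Beyond Nine Gates: Classification of full-sided Mahjong waits with $3n$ ranks.
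\newblock arXiv:2611.06944, 2026.

\bibitem{YLL21}
X.~Yan, Y.~Li, and S.~Li.
\newblock A fast algorithm for computing the deficiency number of a Mahjong hand.
\newblock arXiv:2108.06832, 2021.

\end{thebibliography}

\end{document}
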